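# SHARP SMOOTHNESS THRESHOLDS FOR REMOVING GAUSSIAN NOISE FROM HYPERBOLIC ORBITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orbit $x_n=F^n(x_0)$ of a known diffeomorphism, drawn from a physical measure of a nontrivial mixing Axiom A attractor, is observed in additive Gaussian white noise. Lalley proved that for $C^2$ maps the orbit cannot be recovered exactly, however weak the noise. We determine how far the smoothness can be lowered. It is shown that (1) recovery remains impossible if $DF$ has modulus of continuity $o(|\log t|^{-1})$, but (2) there is a solenoid with modulus $O(|\log t|^{-1})$ whose typical orbits can be recovered exactly from weak noise. For solenoids over circle maps that preserve Lebesgue measure, the same dichotomy holds at the modulus $|\log t|^{-1/2}$. In that case the recoverable example is mixing, fully supported, and arbitrarily $C^1$-close to a standard solenoid.

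## 1. Introduction

A hyperbolic map pulls nearby orbits apart, so a long record
$$y_n=x_n+e_n,\qquad x_n=F^n(x_0),\tag{1}$$
says a great deal about the single state $x_0$. Whether it determines that state depends on the errors $e_n$. Lalley [14] showed that small bounded errors can be removed. He also showed that Gaussian errors cannot be removed when $F$ is $C^2$ and $x_0$ is drawn from a Gibbs state, such as the SRB measure. Lalley and Nobel [15] extended the negative result to all ergodic systems with a *homoclinic coupling*: two copies of the signal that, with positive probability, are distinct and satisfy $\sum_n|x_n-x_n'|<\infty$. See [17] for a survey.

This paper asks how much smoothness the negative result needs. One might expect that $C^1$ is enough, since homoclinic pairs survive $C^1$-small perturbations. We show that it is not. An arbitrarily $C^1$-small change in a solenoid mapping can make weak Gaussian noise exactly removable from typical orbits. We also locate the transition. In each of two classes of systems we find a modulus $w$ such that recovery is always impossible when $DF$ has modulus $o(w)$, and sometimes possible when it has modulus $O(w)$. Our impossibility results cover systems with no homoclinic coupling, to which the methods of [14, 15] do not apply.

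The reason for the logarithmic moduli is as follows. Errors placed at a fraction $\varepsilon$ of the times have entropy of order $\varepsilon\log(1/\varepsilon)$, while Gaussian observations give only $O(\varepsilon)$ information about them. The invariant measure must supply the missing logarithm, which amounts to a fixed number of parity checks on every geometric time scale. A logarithmically continuous derivative has just enough room to store these checks.

Exact filtering of zero-entropy signals goes back to Furstenberg [9]; see also [16]. Positive-entropy sources that survive a noisy channel without error were constructed by Gray, Ornstein and Dobrushin [10], and hierarchical parity checks go back to Elias [8]. The difficulty here is to make such a source the physical measure of a hyperbolic map with the best possible smoothness. We pass from transition probabilities to $C^1$ circle maps as Quas [18] does. Section 7 uses a potential that forces its equilibrium state onto a subshift, an idea developed in [11, 4, 6]. In symbolic terms our thresholds are variations of order $1/n$ and $1/\sqrt n$. These rates are familiar from a different problem, the uniqueness of Gibbs measures and $g$-measures [1, 12].

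## 2. Background: Attractors, Solenoids, and Moduli of Continuity

**2.1. Equilibrium States and Physical Measures.** Throughout, $F$ is a $C^1$ diffeomorphism between open subsets of $\mathbb R^d$. The set $\Lambda$ is a topologically mixing basic set in the sense of [3] (in particular compact, hyperbolic and locally maximal), and is not a single point.

An invariant probability measure $\mu$ on $\Lambda$ is an *equilibrium state* for a continuous function $\varphi$ if it maximizes $h(\mu)+\int\varphi\,d\mu$, where $h$ denotes entropy. It is *physical* if $n^{-1}\sum_{j<n}\delta_{F^jx}\to\mu$ for a set of $x$ of positive Lebesgue measure. A $C^2$ attractor has exactly one physical measure, its SRB measure.

**2.2. Example: Solenoids.** Write $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(\theta)=e^{2\pi i\theta}$, and let $\|t\|$ be the distance from $t$ to $\mathbb Z$. For a $C^1$ map $f:\mathbb T\to\mathbb T$ with $f'>1$, put
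$$F_f(\theta,z)=\bigl(f(\theta),\ \alpha z+\chi(\theta)/2\bigr),\qquad |z|<1 .$$
Here $\alpha\in(0,1/2)$ is small enough to make $F_f$ injective, and the solid torus is placed in $\mathbb R^3$ by $(\theta,z)\mapsto((2+\operatorname{Re}z)\chi(\theta),\operatorname{Im}z)$. Linear maps $f$ give the standard solenoids.

The attractor $\Lambda_f$ is a mixing basic set, and the angular coordinate identifies it with the space of two-sided $f$-orbits. Each $f$-invariant measure therefore has a unique invariant lift to $\Lambda_f$. Lifting preserves entropy, mixing and full support. If almost every $f$-orbit is equidistributed for a measure, then almost every orbit in the solid torus is equidistributed for its lift. When $f$ preserves Lebesgue measure, $\mu_f$ denotes the lift of Lebesgue measure.

**2.3. Moduli of Continuity.** For a function $\psi$ on $\Lambda$ or $\mathbb T$, let $\omega_\psi(t)$ be the supremum of $|\psi(x)-\psi(x')|$ over points at distance at most $t$. All estimates of moduli refer to $t\to0$.

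## 3. Signal Extraction

**3.1. Noise Tolerance.** We use the following model.

**Hypothesis G.** *The point $x_0$ has an invariant distribution $\mu$ on $\Lambda$. The errors $e_n$, $n\in\mathbb Z$, are i.i.d. $N(0,\sigma^2I)$ and independent of $x_0$.*

Call $\mu$ *recoverable at level $\sigma$* if $x_0=\xi(\{y_n\}_{n\in\mathbb Z})$ almost surely for some measurable $\xi$. The *noise tolerance* $\sigma_*(\mu)$ is the supremum of these levels $\sigma\ge0$.

An observer can always add independent noise, and by Fubini's theorem can fix a realization of it. Hence $\sigma_*(\mu)=0$ rules out recovery for every nonsingular covariance matrix. Likewise, recovery is possible for every covariance matrix of norm less than $\sigma_*(\mu)^2$.

**3.2. General Attractors.**

**Theorem 1.** *If $\mu$ is an equilibrium state on $\Lambda$ for a function with $\omega_\varphi(t)=o(|\log t|^{-1})$, then $\sigma_*(\mu)=0$. In particular, if $\Lambda$ is an attractor and*
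$$\omega_{DF}(t)=o(|\log t|^{-1}),$$
*then $\sigma_*(\mu)=0$ for every physical measure $\mu$ on $\Lambda$.*

In neither assertion can $o$ be replaced by $O$.

**Theorem 2.** *There is a $C^1$ circle map $f$ of degree $10$, with $f'\ge2$ and*
$$\omega_{f'}(t)=O(|\log t|^{-1}),$$
*such that Lebesgue almost every orbit of $F_f$ is equidistributed for a single measure $\mu$, and $h(\mu)=\log2$ and $\sigma_*(\mu)>0$.*

**3.3. Solenoids over Measure-Preserving Maps.** The measure in Theorem 2 is neither mixing nor fully supported. Recovery is also possible when the angle $\theta_0$ is exactly uniform, but the threshold is then different.

**Theorem 3.** *Let $f$ be a $C^1$ circle map with $f'>1$ that preserves Lebesgue measure. If $\omega_{f'}(t)=o(|\log t|^{-1/2})$, then $\sigma_*(\mu_f)=0$.*

**Theorem 4.** *For every $\eta\in(0,1)$ there is a $C^1$ circle map $f$ that preserves Lebesgue measure, with $f(0)=0$, $|f'-4|<\eta$ and*
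$$\omega_{f'}(t)=O(|\log t|^{-1/2}),$$
*such that $\sigma_*(\mu_f)>0$. The measure $\mu_f$ is mixing, has support $\Lambda_f$, and is the unique physical measure of $F_f$.*

The next statement shows that homoclinic couplings are not the only obstruction to recovery.

**Proposition 1.** *For some $f$ satisfying the hypotheses of Theorem 3, the measure $\mu_f$ is mixing and has no homoclinic coupling.*

The filters in Theorems 2 and 4 use knowledge of the system. By martingale convergence, $E(x_0\mid y_{-n},\dots,y_n)\to x_0$ almost surely when $\sigma<\sigma_*(\mu)$. The restriction to weak noise is unavoidable: Lemma 1 below, applied to two independent orbits, gives $\sigma_*(\mu)^2\le E|x_0-Ex_0|^2/h(\mu)$.

Section 4 reduces the problem to entropy estimates. Theorems 1 and 3 are proved in section 5, Theorem 4 and Proposition 1 in section 6, and Theorem 2 in section 7. The facts we need about $C^1$ dynamics are in the Appendix.

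## 4. Two Entropy Inequalities

The two lemmas of this section adapt standard channel coding arguments. Let $(x,x')$ be a random pair in $\Lambda^2$ whose law is invariant under $F^B\times F^B$ for some $B\ge1$. Write $h(x)$, $h(x')$ and $h(x,x')$ for entropies with respect to $F^B$, and put $h(x\mid x')=h(x,x')-h(x')$.

A finite partition of sufficiently small diameter is generating, by expansiveness. If $P_n(x)$ lists the cells containing $x_0,x_B,\dots,x_{(n-1)B}$, then the Abramov–Rokhlin formula gives
$$h(x\mid x')=\lim_{n\to\infty} n^{-1}H(P_n(x)\mid x').\tag{2}$$

**Lemma 1.** *If $\mu$ is recoverable at level $\sigma>0$, then every such pair with $x\sim\mu$ satisfies*
$$h(x\mid x')\le\frac1{2\sigma^2}\sum_{j=0}^{B-1}E|x_j-x_j'|^2 .$$

*Proof.* Take the noise independent of $(x,x')$. Given $\eta>0$, choose $r$ with $H(P_1(x)\mid y_{-r},\dots,y_r)<\eta$, and put $Y=(y_{-r},\dots,y_{nB+r})$. By stationarity $H(P_n(x)\mid Y)\le n\eta$, so
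$$H(P_n(x)\mid x')\le n\eta+I(x;Y\mid x').$$
The mutual information is at most the expected Kullback–Leibler divergence between the Gaussian laws centered at the two orbit segments. This equals $\sum_{j=-r}^{nB+r}E|x_j-x_j'|^2/(2\sigma^2)$. Now use (2) and let $\eta\to0$. □

**Lemma 2.** *If $\mu$ is not recoverable at level $\sigma$, there is an exchangeable, $F\times F$-invariant pair with marginals $\mu$ such that $D=E|x-x'|^2>0$ and*
$$h(x'\mid x)\ge D/(8\sigma^2).$$

*Proof.* Given the observations $y$, let $x'$ be a conditionally independent copy of $x$. The pair is invariant and exchangeable, and $D>0$ because $x$ is not a function of $y$. Since $y_j-x_j'$ has the same law as $e_j$, expanding the square gives $E\langle e_j,x_j'-x_j\rangle=D/2$.

Take a partition of small diameter $\eta$ and mark a point in each cell. For a list $w$ of $n$ cells, let $v(x,w)\in\mathbb R^{dn}$ be the list of their marked points minus $(x_0,\dots,x_{n-1})$. Put $e=(e_0,\dots,e_{n-1})$ and
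$$U(w)=\frac{\langle e,v(x,w)\rangle}{2\sigma^2}-\frac{|v(x,w)|^2}{8\sigma^2}.$$
For each fixed $w$ we have $E(\exp U(w)\mid x)=1$. Let $W=P_n(x')$, and let $p(\cdot\mid x)$ be its conditional law. Then
$$E\bigl[p(W\mid x)\exp U(W)\bigr]\le\sum_wE\bigl[p(w\mid x)\exp U(w)\bigr]=1 .$$
By Jensen's inequality,
$$H(W\mid x)\ge EU(W)\ge n\bigl(D/(8\sigma^2)-C\eta\bigr),$$
with $C$ independent of $n$ and $\eta$. Use (2) and let $\eta\to0$. □

**Corollary 1.** *Let $Tu=qu \bmod 1$, let $\nu$ be $T$-invariant, and let $f=\Phi T\Phi^{-1}$ be as in section 2.2, where $\Phi$ is a homeomorphism. Suppose there are $C,r>0$ such that every stationary exchangeable pair of two-sided $T$-orbits, each with marginal $\nu$, satisfies*
$$h(u'\mid u)\le C\,P\{\|u_0-u_0'\|\ge r\}.\tag{3}$$
*Then the lift of $\Phi_*\nu$ to $\Lambda_f$ has positive noise tolerance.*

*Proof.* By uniform continuity there is $r'>0$ such that $\|u_0-u_0'\|\ge r$ forces $|x-x'|\ge r'$ for the corresponding points of $\Lambda_f$. Thus (3) gives $h(x'\mid x)\le CD/r'^2$. By Lemma 2, recovery is possible when $8C\sigma^2<r'^2$. □

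## 5. Proofs of Theorems 1 and 3

In both proofs we alter the itinerary at a sparse random set of times. Smoothness ensures that this raises the entropy of the orbit only slightly. Most of the entropy of the alterations therefore remains in $h(x\mid x')$, which violates Lemma 1.

We use the following consequence of $\sum_{n\ge1}(1-\varepsilon)^n/n=\log(1/\varepsilon)$. If $0\le v_n=o(1/n)$, then
$$\sum_{n\ge0}\varepsilon(1-\varepsilon)^nv_n=o\bigl(\varepsilon\log(1/\varepsilon)\bigr)\qquad(\varepsilon\to0).\tag{4}$$

*Proof of Theorem 1.* Let $\pi$ be the coding of section 8.1, and let $a$ be a stationary symbol sequence with $x=\pi(a)\sim\mu$. Choose $B$ so that any two symbols are joined by at least two admissible paths of $B$ steps. Fix a rule that replaces each such path by a different one with the same endpoints.

Let $\zeta_k$, $k\in\mathbb Z$, be i.i.d. Bernoulli$(\varepsilon)$ and independent of $a$. Obtain $a'$ by applying the rule on $[kB,(k+1)B]$ whenever $\zeta_k=1$, and put $x'=\pi(a')$. The pairs $(a,a')$ and $(a,\zeta)$ determine each other, and $\pi\times\pi$ preserves entropy. So, with respect to $F^B$,
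$$h(x,x')\ge h(x)+\varepsilon\log(1/\varepsilon).\tag{5}$$

Let $N=\min\{|k|:\zeta_k=1\}$. Then $P\{N=n\}\le2\varepsilon(1-\varepsilon)^n$, and $|x_j-x_j'|\le C\rho^N$ for $0\le j<B$, where $\rho<1$. Hence
$$\sum_{j=0}^{B-1}E|x_j-x_j'|^2=O(\varepsilon).\tag{6}$$

The average of the laws of $x_0',\dots,x_{B-1}'$ is $F$-invariant, and its $F$-entropy is $h(x')/B$. Comparing it with the equilibrium state $\mu$ and using (4), we get
$$h(x')\le h(x)+B\,E\,\omega_\varphi(C\rho^N)=h(x)+o\bigl(\varepsilon\log(1/\varepsilon)\bigr).\tag{7}$$
By (5) and (7), $h(x\mid x')\ge(1-o(1))\,\varepsilon\log(1/\varepsilon)$. In view of (6), the inequality of Lemma 1 fails for small $\varepsilon$, whatever the value of $\sigma>0$.

The assertion about physical measures follows from Propositions 2 and 3 of the Appendix. □

*Proof of Theorem 3.* Let $q$ be the degree of $f$. Cutting the circle at the preimages of a fixed point codes $\Lambda_f$ by the full shift on $q$ symbols, with the properties listed in section 8.1. Define $g(a_0,a_1,\dots)=1/f'(\theta)$, where $\theta$ has forward itinerary $a_0,a_1,\dots$.

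Because $f$ preserves Lebesgue measure, $g(\cdot,a_1,a_2,\dots)$ is a probability vector, and under $\mu_f$ it is the conditional law of $a_0$. Its entries are bounded below. Changing only coordinates of index at least $n$ changes $g$ by at most some $s_n=o(n^{-1/2})$.

Take $B=1$ and $a_k'=a_k+\zeta_k \bmod q$. Then (5) and (6) hold as before. By Gibbs' inequality,
$$\begin{aligned}
h(x')&\le-E\log g(a_0',a_1',a_2',\dots)\\
&\le C\varepsilon-E\log g(a_0,a_1',a_2',\dots)\\
&=C\varepsilon+h(x)+E\,\mathrm{KL}\bigl(g(\cdot,a_1,\dots)\,\big\|\,g(\cdot,a_1',\dots)\bigr).
\end{aligned}$$
The last equality is obtained by conditioning on $(a_k,\zeta_k)_{k\ge1}$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, and hence at most $Cs_{N'}^2$, where $N'=\min\{k\ge1:\zeta_k=1\}$. Now (4) gives $h(x')\le h(x)+o(\varepsilon\log(1/\varepsilon))$, and the proof ends as before. □

## 6. Proof of Theorem 4

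Let $Tu=4u \bmod 1$ and $n_k=64^k$. We bias the choice among the four preimages of a point by a lacunary cosine series. Its $k$th term acts as a weak parity check on $n_k$ digits. The proof has three steps: choosing frequencies that detect every sparse pattern of errors, constructing the map, and verifying (3).

**6.1. The Frequencies.** Call a real number $d$ *$k$-sparse* if $1/8\le|d|\le1/2$ and
$$d=\sum_{j=0}^{n_k-1}c_j4^{-j-1}+4^{-n_k}t,\qquad |t|\le\tfrac12,$$
for integers $c_j\in[-2,2]$ of which at most $\sqrt{n_k}$ are nonzero.

**Lemma 3.** *For all large $k$ there is an integer $m_k\equiv1\pmod4$, with $0<m_k<4^{n_k+1}$, having the following property. For every $k$-sparse $d$, at least $n_k/8$ of the integers $r\in(n_k/2,n_k]$ satisfy*
$$\|m_k4^{-r}d\|\ge1/6.\tag{8}$$

*Proof.* Write $n=n_k$, and choose $m$ uniformly among the $4^n$ candidates. Fix a sparse $d$. The values of $m|d|$ form a progression in $[0,2\cdot4^n)$ with step at least $1/2$. So the law of $\lfloor m|d|\rfloor \bmod 4^n$ is at most four times the uniform law.

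If the coefficient of $4^{r-1}$ in the base 4 expansion of this integer is $1$ or $2$, then $\|m4^{-r}d\|\ge1/4$. By Hoeffding's inequality, the probability that this happens for fewer than $n/8$ values of $r\in(n/2,n]$ is at most $4e^{-n/16}$.

At most $(5n)^{\sqrt n}$ strings $(c_j)$ arise from sparse numbers. Choose one sparse $d$ for each string. For large $n$, a union bound gives one $m$ that works for all the chosen numbers. Replacing $d$ by another number with the same string changes $m4^{-r}d$ by at most $4^{1-n/2}<1/12$. □

**6.2. The Map.** Put $b_k=128\cdot8^{-k}$ and
$$g(u)=\frac14\Bigl(1+\sum_{k\ge k_*}b_k\cos2\pi m_ku\Bigr).\tag{9}$$
Here $k_*$ is large, so that $b=\sum_{k\ge k_*} b_k<1$ is as small as we please. All sums over $k$ below start at $k_*$.

Define $\mathcal L\psi(u)=\sum_{Tv=u}g(v)\psi(v)$. Since $m_k\equiv1\pmod 4$, we have $\mathcal L1=1$. So there is a probability measure $\nu$ with $\mathcal L^*\nu=\nu$. It is $T$-invariant, and $g(v)$ is the conditional probability of the preimage $v$ given $Tv$.

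To prove mixing, write $\chi_j(u)=\chi(ju)$ and $|\psi|_*=\sum_{j\ne0}|\hat\psi(j)|$. Direct computation gives
$$\mathcal L\chi_j=\begin{cases}\chi_{j/4},&j\equiv0\pmod 4,\\ \frac12\sum_kb_k\,\chi_{(j\mp m_k)/4},&j\equiv\pm1\pmod4,\\ 0,&j\equiv2\pmod 4.\end{cases}$$
Thus $\mathcal L$ does not increase $|\cdot|_*$, and for each $j\neq0$ we have $|\mathcal L^n\chi_j|_*\le b/2$ for all large $n$. If $|\psi|_*<\infty$, dominated convergence gives $\lim_n|\mathcal L^n\psi|_*\le(b/2)|\psi|_*$. Applying this to the iterates of $\psi$ shows that the limit is zero. So $\mathcal L^n\psi\to\int\psi\,d\nu$ uniformly for every trigonometric polynomial $\psi$, and $\nu$ is mixing.

Next we estimate $\omega_g(t)$. The terms of (9) with $4^{n_k}\le t^{-1/2}$ contribute $O(\sqrt t)$. Since $b_k=128\,n_k^{-1/2}$, the remaining coefficients sum to $O(|\log t|^{-1/2})$.

Proposition 4 of the Appendix, with $\varphi=\log g$, now gives $f=\Phi T\Phi^{-1}$ with $f'=1/(g\circ\Phi^{-1})$, where $\Phi_*\nu$ is Lebesgue measure. This proves every assertion of Theorem 4 except $\sigma_*(\mu_f)>0$.

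**6.3. The Entropy Estimate.** Let $(u_n,u_n')$ be a pair as in Corollary 1. Let $d_n\in[-\frac12,\frac12)$ represent $u_n-u_n'$, and put
$$c_n=4d_n-d_{n+1}\in\{-2,\dots,2\}.$$
Then $d_n=(c_n+d_{n+1})/4$, so $c_0\ne0$ implies $|d_0|\ge1/8$. It therefore suffices to prove
$$h(u'\mid u)\le C\varepsilon,\qquad\text{where }\varepsilon=P\{c_0\ne0\},\tag{10}$$
with $C$ independent of the pair. Define
$$R=\inf\{r\ge1:c_r\ne0\},\qquad A_k=\{c_0\ne0,\ c_{-1}=\dots=c_{-n_k}=0\},\qquad \beta=\sum_kP(A_k).$$
Since $P(A_k)\le1/n_k$, the sum $\beta$ is finite.

**Lemma 4.** $H(c_0\mid R)\le9\beta+C\varepsilon$, *where $C$ depends only on $k_*$.*

*Proof.* On $\{R=\infty\}$ we have $c_0=0$ almost surely, by recurrence. Given $R=r$, compare the law of $c_0$ with the law that gives mass $r/(r+1)$ to $0$ and mass $1/(4(r+1))$ to each other value. Gibbs' inequality yields
$$H(c_0\mid R)\le E(1/R)+E(\log R;\ c_0\ne0)+\varepsilon\log8 .$$
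Stationarity gives $P\{c_0\ne0,\ R\ge r\}=P\{R=r\}$. Since $\log R\le\sum_{r\le R}1/r$, the middle term is at most $E(1/R)$.

Finally, $P\{R=r\}\le\varepsilon$ for all $r$, and $P\{R=r\}\le P(A_k)$ for $r>n_k$. Hence
$$E(1/R)\le\varepsilon(1+\log n_{k_*})+\beta\log64 .$$
As $2\log64<9$, the lemma follows. □

Let $\mathcal G$ be the $\sigma$-field generated by $(u_1,u_1')$. Regard $u_1$ as a number in $[0,1)$, and label the preimages of $u_1$ and $u_1'$ by
$$v_j=(u_1+j)/4,\qquad v_j'=(u_1-d_1+j)/4,\qquad j=0,1,2,3 .$$
Put $p(j)=g(v_j)$ and $p'(j)=g(v_j')$.

**Lemma 5.** $E\|p-p'\|_1^2\ge128(\beta-\varepsilon)$.

*Proof.* Since $m_k\equiv1\pmod4$,
$$p(j)-p'(j)=\tfrac14\operatorname{Re}(i^jZ),\qquad Z=\sum_kb_k\,\chi(m_ku_1/4)\bigl(1-\chi(-m_kd_1/4)\bigr).$$
In particular $\|p-p'\|_1\ge|Z|/2$.

Suppose that $R=r\in(n_k/2,n_k]$, so that $d_1/4=4^{-r}d_r$, and that (8) holds for $d=d_r$. The $k$th term of $Z$ then has modulus at least $b_k$. The later terms contribute at most $2b_k/7$. The earlier ones contribute at most $\pi\,4^{n_{k-1}+1-n_k/2}$, which is less than $b_k/7$ because $k_*$ is large. Hence, whatever the value of $u_1$,
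$$\|p-p'\|_1\ge b_k/4.\tag{11}$$

If $A_k$ occurs and $d_0$ is not $k$-sparse, then more than $\sqrt{n_k}=8^k$ of $c_0,\dots,c_{n_k-1}$ are nonzero. The $n_k$ consecutive translates of $A_k$ are disjoint, so stationarity gives
$$\sum_{j=0}^{n_k-1}P(A_k\cap\{c_j\ne0\})\le\varepsilon .$$
Thus the event that $A_k$ occurs with $d_0$ $k$-sparse has probability at least $P(A_k)-8^{-k}\varepsilon$.

For $1\le r\le n_k$, the translate of $A_k$ to time $r$ is contained in $\{R=r\}$. Stationarity, Lemma 3 and (11) therefore give
$$E\bigl(\|p-p'\|_1^2;\ n_k/2<R\le n_k\bigr)\ge\frac{b_k^2}{16}\cdot\frac{n_k}8\,\bigl(P(A_k)-8^{-k}\varepsilon\bigr).$$
The coefficient on the right equals $128$. The ranges of $R$ are disjoint, so we may sum over $k$. □

*Proof of (10).* Define $J,J'$ by $u_0=v_J$ and $u_0'=v'_{J'}$. Then $c_0\equiv J-J'\pmod4$. Let $\hat p,\hat p'$ be the conditional laws of $J,J'$ given $\mathcal G$. By exchangeability,
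$$\kappa:=E\,\mathrm{KL}(\hat p\,\|\,p)=E\,\mathrm{KL}(\hat p'\,\|\,p').$$
The base 4 digits are a one-sided generator, so
$$h(u)=-E\log p(J)=H(J\mid\mathcal G)+\kappa,$$
$$h(u,u')=H(J,J'\mid\mathcal G)\le H(J\mid\mathcal G)+H(c_0\mid\mathcal G).$$
Since $R$ is $\mathcal G$-measurable, it follows that
$$h(u'\mid u)\le H(c_0\mid R)-\kappa.\tag{12}$$

Now $\|\hat p-\hat p'\|_1\le2P(c_0\ne0\mid\mathcal G)$. The triangle inequality and Pinsker's inequality give
$$E\|p-p'\|_1^2\le3(2\kappa+4\varepsilon+2\kappa)=12(\kappa+\varepsilon).$$
By Lemma 5, $\kappa\ge10\beta-12\varepsilon$. Inserting this and Lemma 4 in (12) gives (10). By Corollary 1, Theorem 4 is proved. □

**6.4. Proof of Proposition 1.** Use the same frequencies, with $b_k=8^{-k}/\sqrt k$. Section 6.2 now produces a mixing $\mu_f$ with $\omega_{f'}(t)=o(|\log t|^{-1/2})$. The proof of (11) remains valid.

For a homoclinic pair, the sequence $(c_n)$ is nonzero and finitely supported, and it determines $(d_n)$. There are countably many such sequences. So a homoclinic coupling would give one fixed $(d_n)$ for which the laws of $(u_n)$ and $(u_n+d_n)$ are not mutually singular, where $(u_n)$ is the stationary orbit with marginal $\nu$.

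Shift time so that the first nonzero $c_n$ is $c_0$. Then $d_0$ is $k$-sparse for all large $k$. Read backwards in time, the two processes are Markov chains. At time $-r$ they choose a preimage $v$ with probabilities $g(v)$ and $g(v-4^{-r}d_0)$ respectively.

By Lemma 3 and (11), for each large $k$ there are at least $n_k/8$ times $r\in(n_k/2,n_k]$ at which these transition laws differ by at least $b_k/4$ in $\ell^1$, whatever the current state. At each such time their Hellinger affinity is at most $1-b_k^2/128$. Since $\sum_k n_kb_k^2=\infty$, the two path laws have affinity zero. They are therefore mutually singular, a contradiction. □

## 7. Proof of Theorem 2

Here the parity checks are exact constraints. We construct an invariant set $X$ of the map $Tu=10u \bmod 1$ whose digit sequences form a code. We then show that a logarithmic penalty on the distance to $X$ confines the equilibrium state to $X$.

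**7.1. The Code.** Let $C_1=\mathbb F_4$, the field with four elements, and define
$$C_{k+1}=\{(v,\ell_k(v,v'),v'):\ v,v'\in C_k\},$$
where $\ell_k$ is a linear functional on $C_k\times C_k$. The linear code $C_k$ has length $2^k-1$ and has $2^{2^k}$ elements. Its entries at odd positions are free and determine the others.

Put $V_k=\sum_{0\ne v\in C_k}9^{-|v|}$, where $|v|$ is the Hamming weight. Then $V_1=1/3$. If $\ell_k$ is chosen uniformly at random, then
$$EV_{k+1}=(2V_k+V_k^2)\left(\tfrac14+\tfrac34\cdot\tfrac19\right)=\tfrac13(2V_k+V_k^2).$$
We may therefore fix the functionals so that $V_k\le1$ for all $k$. Two elements of a Hamming ball of radius $s$ differ in at most $2s$ places. Consequently,
$$\text{every Hamming ball of radius }s\text{ contains at most }2\cdot81^s\text{ elements of }C_k.\tag{13}$$

Identify the digits $1,\dots,8$ with $\mathbb F_4\times\{0,1\}$. For $t\ge1$, let $\tau(t)$ be the parity of the exponent of $2$ in $t$. A *$k$-word* is a digit string $(v_t,\tau(t))_{0<t<2^k}$ with $v\in C_k$, and the only $0$-word is empty. Each $(k+1)$-word consists of two $k$-words with one digit between them. A string is *legal* if it occurs in some word. Let $X\subset\mathbb T$ be the compact set of numbers all of whose decimal prefixes are legal.

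**Lemma 6.** *Any two occurrences in words of a string of length at least $2^{k+1}$ begin at positions that are congruent modulo $2^k$.*

*Proof.* The function $\tau$ vanishes at odd $t$ and equals $1$ when $t\equiv2\pmod4$. So four consecutive values determine the parity of the position. Since $\tau(2t)=1-\tau(t)$, we may pass to the even positions and use induction. □

By Lemma 6, each two-sided sequence $a$ whose finite substrings are legal has a $2$-adic *phase* $\gamma$, which records the position of $a_0$ modulo every $2^k$. The shift adds $1$ to $\gamma$. Under any invariant measure the phase is therefore Haar distributed, has zero entropy, and almost surely is not an integer.

Given a non-integer $\gamma$, the $\mathbb F_4$-entries at times $t$ with $\gamma+t$ odd are arbitrary and determine $a$. Hence every invariant measure on $X$ has entropy at most $\frac12\log4=\log2$. Equality holds exactly when these entries are i.i.d. uniform given $\gamma$. Call the resulting measure $\nu$.

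**Lemma 7.** *The measure $\nu$ satisfies (3).*

*Proof.* Let $a,a'$ be the digit sequences of $u,u'$, and let $\varepsilon=P\{a_0\ne a_0'\}$. The digits $0$ and $9$ never occur, so $a_0\ne a_0'$ implies $\|u_0-u_0'\|\ge1/100$.

Given $a$, describe $a_0',\dots,a_{N-1}'$ as follows. First give the phase of $a'$ modulo $2^k$. This cuts the string into $k$-words, separating digits, and two end pieces of length at most $2^k$. Give the separating digits and end pieces outright. For each $k$-word, give the Hamming distance $s<2^k$ between its $\mathbb F_4$-entries and those of $a$, and then one of the at most $2\cdot81^s$ possibilities allowed by (13). Letting $N\to\infty$, we obtain
$$h(u'\mid u)\le2^{-k}\log(8\cdot2^k\cdot2)+\varepsilon\log81 .$$
Now let $k\to\infty$. □

**7.2. Confinement.** Put
$$\psi(u)=\frac1{2-\log\operatorname{dist}(u,X)},$$
with $\psi=0$ on $X$. The function $1/(2-\log t)$ is increasing and concave on $(0,1]$, so $\omega_\psi(t)=O(|\log t|^{-1})$.

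**Lemma 8.** *There is a constant $C_0>0$ such that every ergodic $T$-invariant measure $\lambda$ satisfies*
$$h(\lambda)\le\log2+C_0\int\psi\,d\lambda .$$

*Proof.* We may assume $\lambda(X)<1$. Let $a$ be the stationary two-sided digit sequence of $\lambda$. Some illegal string then occurs in $a$ with positive frequency.

Let $r(t)$ be the least $n\ge1$ for which $a_{t-n}\dots a_{t+n}$ is illegal. Because $X$ avoids the digits $0$ and $9$, a number whose first $2n+1$ digits are illegal lies at distance at least $10^{-2n-2}$ from $X$. At such a number $\psi\ge1/(12n)$. Thus $P\{r(0)\le n\}\le\lambda\{12\psi\ge1/n\}$, and
$$E\bigl(1/r(0)\bigr)\le12\int\psi\,d\lambda.\tag{14}$$

*Tiling.* For $k\ge1$, call $t$ *$k$-aligned* if the string of $a$ on $[t-2^{k+1},t+2^{k+1}]$ occurs in a word with $a_t$ at a position divisible by $2^k$. Every $t$ is $0$-aligned. If $t$ is $k$-aligned, the digits strictly between $t$ and $t+2^k$ form a $k$-word. If also $k\ge1$, then $t+2^k$ is $(k-1)$-aligned.

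Start with $t_0=k_0=0$. Put $t_{i+1}=t_i+2^{k_i}$, and let $k_{i+1}$ be the largest $k\le k_i+1$ for which $t_{i+1}$ is $k$-aligned. Then $|k_{i+1}-k_i|\le1$. We call $[t_i,t_{i+1})$ the $i$th *tile* and $k_i$ its *level*. Given its level, a tile can be filled in at most $10\cdot2^{2^{k_i}}$ ways. So the number of strings that can be formed by the first $M$ tiles, with total length at most $L$, is at most
$$30^M2^L.\tag{15}$$

*Counting tiles.* Call tile $i$, of level $k$, *bad* if $a$ is illegal on $[t_i-8\cdot2^k,t_i+8\cdot2^k]$, and *good* otherwise. For a good tile, fix an occurrence of this string in a word. By Lemma 6, $a_{t_i}$ sits at a position divisible by $2^k$. Hence $t_i+2^k$ and $t_i+2^{k+1}$ are both $k$-aligned, and one of them is $(k+1)$-aligned. So the level does not fall immediately after a good tile, and it rises within two steps.

Suppose that $M_b$ of the first $M$ tiles are bad. In the first $M$ steps there are at most $M_b$ falls, and hence at most $M_b+k_M$ rises. It follows that
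$$M\le3M_b+2k_M+1 .$$
At each site $t$ of a bad tile of level $k$ we have $r(t)\le9\cdot2^k$. Therefore
$$M_b\le9\sum_{0\le t<t_M}1/r(t).$$

Now let $M$ be the number of tiles meeting $[0,N)$. By the ergodic theorem, almost surely the longest legal stretch beginning in $[0,N]$ has length $o(N)$. So $t_M=N+o(N)$ and $k_M=O(\log N)$. The ergodic theorem and (14) then give
$$M\le\Bigl(324\int\psi\,d\lambda+o(1)\Bigr)N\quad\text{almost surely}.$$
By (15) and the Shannon–McMillan–Breiman theorem, the lemma holds with $C_0=324\log30$. □

*Proof of Theorem 2.* Put $\varphi=-\log2-2C_0\psi$. By Lemma 8 and ergodic decomposition, every invariant $\lambda$ satisfies
$$h(\lambda)+\int\varphi\,d\lambda\le-C_0\int\psi\,d\lambda\le0 .$$
The left side vanishes exactly when $\lambda(X)=1$ and $h(\lambda)=\log2$, that is, when $\lambda=\nu$. So $\varphi$ has pressure zero, and $\nu$ is its unique equilibrium state.

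Let $\mathcal L_\varphi$ be the transfer operator of section 8.4. The Schauder–Tychonoff theorem gives a probability measure $\mathfrak m$ with $\mathcal L_\varphi^*\mathfrak m=c\,\mathfrak m$ for some $c>0$. We have $c^n=\int\mathcal L_\varphi^n1\,d\mathfrak m$, and $n^{-1}\log\mathcal L_\varphi^n1$ converges uniformly to the pressure. Hence $c=1$.

Proposition 4 now gives $f=\Phi T\Phi^{-1}$ with $f'=\exp(-\varphi\circ\Phi^{-1})\ge2$ and $\omega_{f'}(t)=O(|\log t|^{-1})$. The unique equilibrium state of $-\log f'$ is $\Phi_*\nu$. By Proposition 2, almost every $f$-orbit is equidistributed for this measure. Its lift $\mu$ has entropy $\log2$, and $\sigma_*(\mu)>0$ by Lemma 7 and Corollary 1. □

## 8. Appendix: Hyperbolic Dynamics of Class $C^1$

**8.1. Markov Partitions.** The construction of Markov partitions requires only that $F$ be $C^1$; see [3, chapter 3] and [2]. It gives a mixing one-step shift of finite type and a boundedly finite-to-one factor map $\pi$ onto $\Lambda$. There are $C<\infty$ and $\rho<1$ such that $|\pi(a)-\pi(a')|\le C\rho^n$ whenever $a_j=a_j'$ for all $|j|<n$. Every invariant measure on $\Lambda$ has an invariant lift. Being finite-to-one, $\pi$ and $\pi\times\pi$ preserve the entropy of measures invariant under any power of the shift.

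**8.2. Physical Measures.** Let $E^u$ be the unstable bundle, and put $\varphi^u=-\log|\det(DF|E^u)|$. We quote the following result.

**Proposition 2.** *If $\Lambda$ is an attractor, then for Lebesgue almost every point of its basin, every limit of the empirical measures is an equilibrium state for $\varphi^u$. The same holds for a $C^1$ expanding circle map $f$, with $-\log f'$ in place of $\varphi^u$.*

For diffeomorphisms, Ruelle's inequality [19] gives $h(\lambda)+\int\varphi^u\,d\lambda\le0$ for all invariant $\lambda$. The reverse inequality for such limits is proved in [7], for any compact invariant set with a dominated splitting. For expanding maps see [13, chapter 6] and [5].

**8.3. The Unstable Jacobian.**

**Proposition 3.** *If $\omega_{DF}(t)=o(|\log t|^{-1})$, then $\omega_{\varphi^u}(t)=o(|\log t|^{-1})$.*

*Proof.* It suffices to prove the estimate for the bundle $E^u$. By hyperbolicity there are $M\ge1$ and $\eta>0$ with the following property. If $z\in\Lambda$ and a subspace lies at distance $\delta<\eta$ from $E^u(z)$, then its image under $DF^M(z)$ lies within $\delta/2$ of $E^u(F^Mz)$.

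Let $x,x'\in\Lambda$ with $|x-x'|\le t$. For a suitable constant $c>0$, we have $|x_j-x_j'|\le\sqrt t$ for $-n\le j\le0$, where $n=\lfloor c|\log t|\rfloor$. Let $\delta_j$ be the distance between $E^u(x_j)$ and $E^u(x_j')$. For small $t$, continuity of $E^u$ gives $\delta_j<\eta$ throughout this range. Hence
$$\delta_{j+M}\le\delta_j/2+C\omega_{DF}(\sqrt t),\qquad-n\le j\le-M .$$
Iterating, we get $\delta_0\le\eta\,2^{-\lfloor n/M\rfloor}+2C\omega_{DF}(\sqrt t)=o(|\log t|^{-1})$. □

**8.4. Circle Maps with a Prescribed Derivative.** Let $Tu=qu \bmod 1$ and $\mathcal L_\varphi\psi(u)=\sum_{Tv=u}e^{\varphi(v)}\psi(v)$. The following change of coordinate is standard; compare [18].

**Proposition 4.** *Let $\varphi<0$ be continuous on $\mathbb T$, and let $\mathfrak m$ be a probability measure with $\mathcal L_\varphi^*\mathfrak m=\mathfrak m$. Then $\Phi(u)=\mathfrak m[0,u]$ is a circle homeomorphism that fixes $0$, carries $\mathfrak m$ to Lebesgue measure, and has a Hölder continuous inverse. The map $f=\Phi T\Phi^{-1}$ is $C^1$, with $f'=\exp(-\varphi\circ\Phi^{-1})$. In particular, any bound $O(|\log t|^{-s})$ or $o(|\log t|^{-s})$ on $\omega_\varphi$ also holds for $\omega_{f'}$.*

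*Proof.* The hypothesis says that $\mathfrak m(TI)=\int_Ie^{-\varphi}\,d\mathfrak m$ whenever $T$ is injective on the Borel set $I$. So each half-open $q$-adic interval of length $q^{-n}$ has mass between $e^{n\min\varphi}$ and $e^{n\max\varphi}$. The upper bound excludes atoms. The lower bound shows that $\Phi$ is strictly increasing and that $\Phi^{-1}$ is Hölder continuous.

After the change of variable, the same identity reads
$$|f(J)|=\int_J\exp\bigl(-\varphi(\Phi^{-1}\theta)\bigr)\,d\theta$$
for every short arc $J$. The integrand is continuous, so it is the derivative of $f$. □

## References

[1] M. Aizenman, J. Chayes, L. Chayes & C. Newman (1988) Discontinuity of the magnetization in one-dimensional $1/|x-y|^2$ Ising and Potts models. *J. Statist. Phys.* **50**.

[2] R. Bowen (1970) Markov partitions and minimal sets for Axiom A diffeomorphisms. *Amer. J. Math.* **92**.

[3] R. Bowen (1975) *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms.* Lecture Notes in Math. **470**.

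[4] H. Bruin & R. Leplaideur (2015) Renormalization, freezing phase transitions and Fibonacci quasicrystals. *Ann. Sci. Éc. Norm. Supér.* **48**.

[5] J. Campbell & A. Quas (2001) A generic $C^1$ expanding map has a singular S–R–B measure. *Comm. Math. Phys.* **221**.

[6] J.-R. Chazottes, T. Kucherenko & A. Quas (2025) Freezing phase transitions for lattice systems and higher-dimensional subshifts. Preprint.

[7] S. Crovisier, D. Yang & J. Zhang (2020) Empirical measures of partially hyperbolic attractors. *Comm. Math. Phys.* **375**.

[8] P. Elias (1954) Error-free coding. *IRE Trans. Inform. Theory* **4**.

[9] H. Furstenberg (1967) Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* **1**.

[10] R. Gray, D. Ornstein & R. Dobrushin (1980) Block synchronization, sliding-block coding, invulnerable sources and zero error codes for discrete noisy channels. *Ann. Probab.* **8**.

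[11] F. Hofbauer (1977) Examples for the nonuniqueness of the equilibrium state. *Trans. Amer. Math. Soc.* **228**.

[12] A. Johansson, A. Öberg & M. Pollicott (2012) Unique Bernoulli $g$-measures. *J. Eur. Math. Soc.* **14**.

[13] G. Keller (1998) *Equilibrium States in Ergodic Theory.* Cambridge University Press.

[14] S. Lalley (1999) Beneath the noise, chaos. *Ann. Statist.* **27**, 461–479.

[15] S. Lalley & A. Nobel (2006) Denoising deterministic time series. *Dyn. Partial Differ. Equ.* **3**.

[16] N. Lev, R. Peled & Y. Peres (2015) Separating signal from noise. *Proc. London Math. Soc.* **110**.

[17] K. McGoff, S. Mukherjee & N. Pillai (2015) Statistical inference for dynamical systems: a review. *Statist. Surveys* **9**.

[18] A. Quas (1996) Non-ergodicity for $C^1$ expanding maps and $g$-measures. *Ergodic Theory Dynam. Systems* **16**.

[19] D. Ruelle (1978) An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.* **9**.
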